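# Compositional Generalization with Linear Error Bounds for Every Analytic Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that has learned the parts of a scene should be able to predict new arrangements of them. Wiedemer et al. formalized this for data produced by component functions and a composition function. Their theorem requires a known composition, a perfect fit, a rank condition, and a point at which the model's hidden components are already correct. We remove all four requirements for real-analytic compositions and generic ground truths. For any analytic composition, possibly with finitely many unknown parameters, and any connected training support that covers every component, the squared error on new combinations is at most a constant times the squared error on the training distribution. The bound holds simultaneously for all models with measurable components in fixed bounded ranges. It applies to alpha compositing, softmax masks, and neural compositions with analytic activations. Examples show that neither genericity nor analyticity can be dropped. One of them shows that the original conditions do not by themselves guarantee generalization.

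## 1 Introduction

The number of scenes that can be built from a few objects is far larger than any training set. Learning in such a world depends on *compositional generalization*: predicting correctly on unseen combinations of components that have each been seen before.

Wiedemer et al. [1] study this problem for data of the form

$$f(z)=C\big(\varphi_1(z_1),\dots,\varphi_K(z_K)\big).$$

In their running example, each $\varphi_k$ draws one sprite and $C$ overlays the drawings. Their main theorem states that a model with the same $C$ that equals $f$ on the training support also equals $f$ on new combinations. It assumes that certain sums of Jacobians of $C$ have full rank, and that the hidden drawings of the model are correct at one initial point.

The sprites show what this leaves open. Training never produces a perfect fit, and hidden drawings are not observed. Alpha compositing violates the rank condition, and the overlay rule may itself have to be learned. All four issues are raised in [1]. The first is especially serious, because a problem can have perfect generalization at zero training error and still amplify small errors without bound (Section 4).

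We address the four issues with one inequality. Our contributions are the following:

- We give conditions on the training support and the ground truth that involve neither Jacobians of $C$ nor an initial point (Section 3).
- Under these conditions we prove that test error is at most a constant times training error, for every analytic composition and every number of components (Theorem 1). The bound holds on an open dense set of ground truths (Corollary 1).
- We apply the result to standard compositions and show what fails without our assumptions. This includes a counterexample to the theorem of [1] as stated (Section 4).

## 2 Related Work

**Exact compositional generalization.** We use the framework of [1]. Lachapelle et al. [4] and Wiedemer et al. [5] prove extrapolation for additive decoders. Brady et al. [6] allow additional polynomial interactions of order up to two. These works also identify the latents without supervision, which we do not attempt. Their guarantees assume an exact fit.

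**Error bounds.** The closest quantitative results concern two particular compositions. Dong and Ma [2] bound the ratio of test to training error for sums of arbitrary component functions, with discrete or Gaussian inputs. Simchowitz et al. [3] treat inner products of two embeddings when three blocks of a $2\times2$ block decomposition are observed. Both give explicit constants, and [3] allows infinite-dimensional embeddings. Our constants are not explicit and our component spaces are finite-dimensional, but the composition is an arbitrary analytic function. We know of no earlier error bound for this class.

**Completion and analytic inverse problems.** Passing information through overlapping blocks is a standard idea in matrix completion [7]. Cruickshank et al. [8] study generic identifiability of finitely many points from polynomial measurements. Our Lemma 3 is an analytic version of an argument from generic rigidity [9]. For finite-dimensional analytic models, finitely many measurements suffice for identification [10], and exact uniqueness implies Hölder stability [11]. In our problem the unknowns are arbitrary functions, they need not be identifiable, and the exponent is one. Lemma 2 uses the Bautin ideal method [12], and Step 5 of the proof is related to Gabrielov's convergence theorem [13].

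## 3 A framework for stable compositional generalization

We write $[K]=\{1,\dots,K\}$, and $z_{-k}$ for all components of $z$ except the $k$-th. A *cuboid* is a product of bounded, nondegenerate intervals. Analytic always means real-analytic.

### 3.1 Compositionality

Let $K\ge2$. Each latent $z_k$ lies in a probability space $(Z_k,\nu_k)$, and $\nu$ is the product measure on $Z=Z_1\times\dots\times Z_K$. For sprites, $\nu_k$ could be uniform over position, shape, size, and color.

Fix compact cuboids $X_k\subset\mathbb R^{M_k}$ and $\Theta\subset\mathbb R^d$, and a composition function

$$C:\Theta\times X_1\times\dots\times X_K\to\mathbb R^N.$$

The case $d=0$ is that of a known composition.

**Definition 1 (Compositional representation).** A *representation* $(\theta,\varphi)$ consists of $\theta\in\Theta$ and measurable maps $\varphi_k:Z_k\to X_k$. It represents the function

$$f(z)=C_\theta\big(\varphi_1(z_1),\dots,\varphi_K(z_K)\big).$$

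We write $(\theta,\varphi)$ and $f$ for the ground truth. A *model* is any representation $(\hat\theta,\hat\varphi)$, with function $\hat f$. Different hidden states, or different parameters, are allowed to have identical effects on the output.

### 3.2 Compositional generalization

The error of a model under a distribution $P$ is

$$R_P(\hat f)=\int|\hat f-f|^2\,dP.$$

We want to control $R_Q$ by $R_P$ when only the marginals $Q_k$ of the test distribution are constrained.

Even for sums, it is not enough that $P$ covers every component. If the support splits into parts that share no component values, a model can use different offsets on each part. We therefore ask that the support be connected through overlaps. A *box* is a product $B=B_1\times\dots\times B_K$ of measurable sets of positive measure.

**Definition 2 (Chained support).** $P$ has *chained support* if there are boxes $B^1,\dots,B^J$ and $O^1,\dots,O^{J-1}$, with $J\ge2$, and a number $p_0>0$ such that

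$$P\ge p_0\nu\ \text{ on each }B^t,\qquad O^t\subset B^t\cap B^{t+1},\qquad \bigcup_tB^t_k=Z_k\quad\text{for all }k.$$

Boxes may repeat. Diagonal bands and orthogonal crosses of any positive width, as used in [1], are examples.

### 3.3 Sufficient conditions for a linear error bound

Suppose first that $C$ is the sum of two components. The difference $\Delta=\hat f-f$ then satisfies

$$\Delta(x,y)=\Delta(x,y')+\Delta(x',y)-\Delta(x',y').$$

Averaging $(x',y')$ over an overlap bounds the error at a new combination by errors on observed combinations. A general composition has no such identity. We will show that the averaged inequality nevertheless survives if the true components vary enough.

The *range* of $\varphi_k$ on a box $B$ is the support of the image of $\nu_k|_{B_k}$ under $\varphi_k$. For a continuous map on a convex body with uniform measure, it is just $\varphi_k(B_k)$.

**Definition 3 (Sufficient range).** A nonempty compact set $S\subset\mathbb R^m$ is *rich* if, for every open ball $U$ that meets $S$, no nonzero analytic function on $U$ vanishes on all of $S\cap U$. The components $\varphi$ have *sufficient range* on a chain if the range of every $\varphi_k$ is rich and connected on each $B^t$, and rich on each $O^t$.

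Nondegenerate compact intervals are rich, as are closures of nonempty bounded open sets. Smooth curves can be rich in any dimension (Appendix B), so component spaces may have much larger dimension than latent spaces. The definition does not involve $C$.

**Theorem 1.** *Let $C$ be analytic on a neighborhood of $\Theta\times X_1\times\dots\times X_K$. There is a closed Lebesgue-null set $\Theta_{\rm exc}\subset\Theta$, empty if $d=0$, with the following property. Assume that*

- *(A1) the true parameter $\theta$ is not in $\Theta_{\rm exc}$;*
- *(A2) $P$ has chained support;*
- *(A3) the true components $\varphi$ have sufficient range on this chain.*

*Then there is $\kappa<\infty$ such that*

$$R_Q(\hat f)\le\kappa\,\gamma\,R_P(\hat f)\tag{1}$$

*for every model $\hat f$, every $\gamma\ge1$, and every distribution $Q$ with $Q_k\le\gamma\nu_k$ for all $k$. The same $\kappa$ works for all ground truths in a neighborhood of $(\theta,\varphi)$ in the supremum norm.*

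The model need not be continuous or close to the ground truth, and $\hat\theta$ may be exceptional. The distribution $Q$ may be singular and may lie entirely outside the training support. The exponent one on $R_P$ cannot be increased, as the case $Q=P$ shows.

**Corollary 1.** *Let $C$ be analytic as above, and let each $Z_k$ be a convex body with uniform measure. Suppose that $P$ has a density that is continuous and positive on a connected, relatively open subset of $Z$ that projects onto every $Z_k$. For each $r\in\{0,1,\dots,\infty\}$, the ground truths for which (1) holds with a finite $\kappa$ contain an open dense subset of*

$$\Theta\times\prod_k\mathcal C^r(Z_k,X_k).$$

*For these ground truths, every continuous model with $R_P(\hat f)=0$ equals $f$ on all of $Z$.*

The proof does not reconstruct the components, since they need not be identifiable. It constructs an analytic function $F(u,\hat v)$ that combines a *true* hidden state $u$ in one slot with a *model* hidden state $\hat v$ in the remaining slots. Errors on observed combinations control the distance from $F$ to both $\hat f$ and $f$. Appendix A proves the theorem, and Appendix B proves the corollary.

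## 4 Examples

**Pixelwise compositions.** Squared error is a sum over pixels and color channels. For a pixelwise composition, we can therefore apply Theorem 1 to each output coordinate separately.

The soft occlusion rule of [1] is $C(u,v)=\sigma(u)u+\sigma(-u)v$, where $\sigma$ is the logistic function. Its hidden states are scalars. The bound holds as soon as each pixel value of each component ranges over a nondegenerate interval on every box and overlap.

Alpha compositing and the softmax masks of Slot Attention [14] are

$$\sum_k\alpha_kc_k\prod_{l<k}(1-\alpha_l)\qquad\text{and}\qquad\frac{\sum_ke^{m_k}c_k}{\sum_ke^{m_k}}.$$

Here it suffices that the ranges of $(\alpha_k,c_k)$, respectively $(m_k,c_k)$, are closures of connected open subsets of the plane. Fully transparent and fully opaque states are allowed. Thus the loss of rank at transparent pixels noted in [1] is no obstacle.

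**Learned compositions.** $C_\theta$ may be any fixed network built from linear maps, tanh or GELU activations, softmax attention, and layer normalization with a positive stabilizer. Corollary 1 applies when its weights and the components are learned together.

**Violating conditions.** In the following examples, $Z_1=Z_2=[-2,2]$, $P$ is uniform on the band $|z_1-z_2|\le1$, and $Q$ is uniform on the square. The component spaces are sufficiently large intervals.

- **Rank and an initial point cannot replace (A3).** Let $C(u,v)=uv$ and $\varphi_1=\varphi_2=\psi$, where $\psi$ is smooth, zero on $[-\frac12,\frac12]$, and positive elsewhere. Let $\hat\varphi_k=\psi$ on negative arguments. On positive arguments, put $\hat\varphi_1=2\psi$ and $\hat\varphi_2=\psi/2$. Wherever $f\ne0$ in the band, the two latents have the same sign. Hence $\hat f=f$ on the band, while $\hat f(2,-2)=2f(2,-2)\neq f(2,-2)$.

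  All assumptions of [1, Theorem 1] hold. The functions are smooth, and the support is the closure of a convex open set with full marginals. Every latent value has a partner in the band at which $\psi\neq0$, which gives the rank condition. The point $(-1,-1)$ is an initial point. That theorem therefore needs a further hypothesis. The differential equation in its proof involves hidden values at other points of the support, so uniqueness for ordinary differential equations does not apply.

- **Exact generalization does not imply a linear bound.** Let $m\ge2$, $C(u,v)=(u^m,v,uv)$, $\varphi_1=0$, and $\varphi_2(z_2)=\max(z_2,0)$. An exact fit determines both components almost everywhere. However, the model $\hat\varphi_1=\varepsilon\mathbf 1_{\{z_1<-1\}}$, $\hat\varphi_2=\varphi_2$ has $R_P\asymp\varepsilon^{2m}$ and $R_Q\asymp\varepsilon^2$.

- **Exceptional parameters exist.** Let $C_\theta(u,v)=\theta uv$, $\Theta=[-1,1]$, and $\theta=0$. Whatever $\varphi$ is, the model $\hat\theta=1$, $\hat\varphi_1=\mathbf 1_{\{z_1>1\}}$, $\hat\varphi_2=\mathbf 1_{\{z_2<-1\}}$ has $R_P=0<R_Q$.

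- **Smoothness cannot replace analyticity.** Let $C(u,v)=u+v+\chi(u-v)$, where $\chi$ is smooth, zero on $(-\infty,2]$, and strictly increasing afterwards. Take any $\varphi_1,\varphi_2$ within $\frac18$ of the identity. The model $(\varphi_1+\frac14,\varphi_2-\frac14)$ is correct on the band and wrong near $(2,-2)$. Generalization thus fails on an open set of ground truths.

## 5 Discussion

**Initial point.** The authors of [1] suspected that their initial point condition could be removed. Theorem 1 confirms this for analytic compositions under (A1)–(A3). The last example shows that it cannot be removed for all smooth compositions, even generically.

**Statistical rates.** Since (1) is uniform over models, it applies to estimators chosen from data. Every convergence rate for $R_P$ within the model class is also a rate for $R_Q$.

**The constant.** We obtain $\kappa$ by compactness. It depends on the composition, the support, and the ground truth, and it may be large. Explicit estimates for particular architectures remain open.

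**Scope.** The setting is supervised, and the ground truth must belong to the model family. Assumption (A3) fails if a hidden pixel is constant on an entire overlap, or if opacity takes only the values zero and one. The theorem therefore does not certify every sprite dataset. A ground truth that uses only part of a wider network may also be exceptional.

## 6 Conclusion

Linear transfer of error to unseen combinations holds for every analytic composition, on connected training supports, for generic ground truths. It requires no rank condition and no knowledge of hidden states, and it persists when finitely many parameters of the composition are learned.

## References

[1] T. Wiedemer, P. Mayilvahanan, M. Bethge, W. Brendel. Compositional generalization from first principles. arXiv:2307.05596, 2023.

[2] K. Dong, T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. arXiv:2211.11719, 2022.

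[3] M. Simchowitz, A. Gupta, K. Zhang. Tackling combinatorial distribution shift: a matrix completion perspective. arXiv:2307.06457, 2023.

[4] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. arXiv:2307.02598, 2023.

[5] T. Wiedemer et al. Provable compositional generalization for object-centric learning. arXiv:2310.05327, 2023.

[6] J. Brady et al. Interaction asymmetry: a general principle for learning composable abstractions. arXiv:2411.07784, 2024.

[7] W. Bishop, B. Yu. Deterministic symmetric positive semidefinite matrix completion. NeurIPS, 2014.

[8] J. Cruickshank, F. Mohammadi, A. Nixon, S. Tanigawa. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990, 2023.

[9] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.* 33, 2005.

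[10] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

[11] C. Cârstea. Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354, 2026.

[12] J.-P. Françoise, Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146, 1997.

[13] A. Gabrielov. Formal relations between analytic functions. *Math. USSR Izv.* 7, 1973.

[14] F. Locatello et al. Object-centric learning with slot attention. NeurIPS, 2020.

[15] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[16] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[17] H. Federer. *Geometric Measure Theory.* Springer, 1969.

## A Proof of Theorem 1

**Notation.** A set is *definable* if it is given by a first-order formula over the reals using polynomials and restrictions to compact cuboids of functions analytic near those cuboids. A definable set with empty interior is *thin*. We write $\mathcal H^\rho$ for Hausdorff measure. Constants hidden in $\lesssim$ do not depend on the model, the perturbation of the ground truth, or the evaluation point.

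We use three classical results.

- **(F1)** Bounded definable sets are subanalytic. A thin set is a finite union of analytic submanifolds of positive codimension, and its closure is thin [15, 16]. In particular, a definable set is thin exactly when it is Lebesgue-null.
- **(F2)** Every compact subanalytic set is the image of a compact analytic manifold under an analytic map [15, Theorem 0.1].
- **(F3)** For a smooth map and an integer $\rho\ge1$, the image of the points of rank less than $\rho$ is $\mathcal H^\rho$-null [17, 3.4.3].

### A.1 Three lemmas

**Lemma 1.** *Finite unions and products of rich sets are rich. If $S$ is rich, then a thin set meets $S$ in a meagre subset of $S$. So does the zero set of a nonzero analytic function on a connected open set.*

*Proof.* The claim for unions is immediate. For products, restrict to a product of small balls and apply richness in one factor at a time. A zero set as above is locally closed. By richness and the identity theorem, it has empty interior in $S$, so it is nowhere dense in $S$. By (F1), countably many such zero sets cover any thin set. ∎

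A subset $S$ of a connected open set $D$ is *determining* if the only analytic function on $D$ that vanishes on $S$ is zero.

**Lemma 2 (Finite sampling).** *Let $\Lambda$ be compact, and let $\Phi(\lambda,y)$ be analytic for $\lambda$ in a neighborhood of $\Lambda$ and $y\in D$. Let $S\subset D$ be determining and $Y\subset D$ compact. Then there are $y_1,\dots,y_L\in S$ such that*

$$\sup_{y\in Y}|\Phi(\lambda,y)|\lesssim\sum_l|\Phi(\lambda,y_l')|$$

*for all $\lambda\in\Lambda$ and all $y_l'$ in fixed neighborhoods of the $y_l$.*

*Proof.* Fix $\lambda^0\in\Lambda$. Let $\mathcal O$ be the ring of analytic germs at $\lambda^0$, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the coordinates of $\Phi(\cdot,y)$ for $y\in S$. Since $\mathcal O$ is Noetherian, finitely many points $y_l$ suffice to generate $I$. Put $\omega(\lambda)=\sum_l|\Phi(\lambda,y_l)|$.

For each $m$, the class of $\Phi(\cdot,y)$ modulo $I+\mathfrak m^m$ is an analytic function of $y$ with values in a finite-dimensional space. It vanishes on $S$, so it vanishes on $D$ together with all its derivatives.

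Now fix $y^0\in D$, and let $(\mathcal O',\mathfrak m')$ be the local ring at $(\lambda^0,y^0)$. Taylor expansion in $y$ shows that the coordinates of $\Phi$ lie in $I\mathcal O'+(\mathfrak m')^m$ for every $m$. By Krull's intersection theorem they lie in $I\mathcal O'$. Hence

$$|\Phi|+|\partial_y\Phi|\lesssim\omega(\lambda)\quad\text{near }(\lambda^0,y^0).$$

A finite cover of $Y$ gives $\sup_Y|\Phi(\lambda,\cdot)|\lesssim\omega(\lambda)$ for $\lambda$ near $\lambda^0$. The derivative bound at the points $y_l$ gives $\sum_l|\Phi(\lambda,y_l')|\ge\omega(\lambda)/2$ for $y_l'$ near $y_l$. Finally, cover $\Lambda$ by finitely many such neighborhoods and collect their sample points. ∎

Let $G$ be analytic near the closure of an open cuboid $A$, with maximal rank $\rho\ge1$. At a point of rank $\rho$, the constant rank theorem shows that $G$ is locally a submersion onto a $\rho$-dimensional analytic manifold. We call the germ of this manifold the *local image*. A point $a\in A$ is *regular* if every $b\in A$ with $G(b)=G(a)$ has rank $\rho$ and the same local image as $a$.

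**Lemma 3.**

1. *Preimages under $G$ of $\mathcal H^\rho$-null sets are Lebesgue-null.*
2. *The non-regular points form a thin set.*
3. *Let $a^0$ be regular and $G(b^0)=G(a^0)$. Near $(a^0,b^0)$, the set $W=\{(a,b):G(a)=G(b)\}$ is an analytic manifold of dimension $2\dim A-\rho$. For every $(a,b')$ near $(a^0,b^0)$, there is $b$ with $(a,b)\in W$ and $|b-b'|\lesssim|G(a)-G(b')|$.*

*Proof.* The points of rank less than $\rho$ form a null set. Cover the remaining points by countably many open sets on which $G$ is a submersion onto an embedded analytic $\rho$-manifold $V_i$. Submersions pull null sets back to null sets, which proves 1.

Near a point where the germs of $V_i$ and $V_j$ differ, their intersection lies in the zero set of a nonzero analytic function on $V_i$. All such points therefore form an $\mathcal H^\rho$-null set. Together with (F3) and part 1, this shows that almost every point is regular. Regularity is definable: at points of rank $\rho$, equality of local images means that the image of every ball around $b$ contains the image of some ball around $a$. This proves 2.

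For 3, use submersion coordinates $(G(b),t)$ near $b^0$. Then $(a,t)$ parametrizes $W$. Given $b'$, keep its coordinate $t$ and replace $G(b')$ by $G(a)$. ∎

### A.2 Two slots

**Setup.** We first take $K=2$ and write $C_\theta(u,v)$. Let $O_1\subset H_1\subset Z_1$ and $O_2\subset Z_2$ have positive measure. Let $T$ be the range of $\varphi_1$ on $H_1$, and let $S_k$ be the range of $\varphi_k$ on $O_k$.

**Proposition 1.** *There is a closed null set of parameters, depending only on $C$ and its domain and empty if $d=0$, outside which the following holds. Suppose that $T,S_1,S_2$ are rich, $T$ is connected, and $\varphi_1(H_1)\subset T$. Then, for all ground truths uniformly close enough to $(\theta,\varphi)$ and all models, the loss $\ell=|\hat f-f|^2$ satisfies*

$$\ell(x,y)\lesssim\int_{O_2}\ell(x,\cdot)\,d\nu_2+\int_{O_1}\ell(\cdot,y)\,d\nu_1+\int_{H_1\times O_2}\ell\,d\nu\tag{2}$$

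*for every $x\in H_1$ and $y\in Z_2$.*

*Proof.* Choose open cuboids $\Theta'\supset\Theta$ and $\Omega_k\supset X_k$ such that $C$ is analytic near the closure of their product. Put $M=M_1+M_2$.

*Step 1. Choosing a grid size.* Let $\mu_1$ be the largest codimension of $\bigcap_v\ker\partial_uC_\theta(u,v)$ over all $(\theta,u)$, and define $\mu_2$ symmetrically. If some $\mu_k=0$, then $\ell$ does not depend on slot $k$, and (2) is trivial. We assume $\mu_1,\mu_2\ge1$.

For $a=(\theta(a),u_1,\dots,u_n,v_1,\dots,v_n)$ in $A_n=\Theta'\times\Omega_1^n\times\Omega_2^n$, define the grid, row, and column maps

$$G_n(a)=\big(C_{\theta(a)}(u_i,v_j)\big)_{i,j},\quad s_1(a,u)=\big(C_{\theta(a)}(u,v_j)\big)_j,\quad s_2(a,v)=\big(C_{\theta(a)}(u_i,v)\big)_i.$$

Let $\rho_n$ be the maximal rank of $G_n$. The derivatives in each $u_i$ have rank at most $\mu_1$, and those in each $v_j$ have rank at most $\mu_2$. Thus $\rho_n\le d+n(\mu_1+\mu_2)$.

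An intersection of subspaces of $\mathbb R^{M_k}$ is attained by at most $M_k$ of them. For $n\ge M$, the map $s_k$ therefore has rank $\mu_k$ in its last argument at some point, and hence almost everywhere. Adding one row and one column gives a block triangular submatrix of the Jacobian of $G_{n+1}$, so $\rho_{n+1}\ge\rho_n+\mu_1+\mu_2$.

The nonnegative integers $d+n(\mu_1+\mu_2)-\rho_n$ are thus nonincreasing for $n\ge M$. We fix $n\ge M$ with

$$\rho_{n+1}=\rho_n+\mu_1+\mu_2.\tag{3}$$

Call $a\in A_n$ *good* if

- $a$ is regular for $G_n$;
- the set of $(u,v)$ for which $(a,u,v)$ is not regular for $G_{n+1}$ is thin;
- each $s_k(a,\cdot)$ attains rank $\mu_k$.

By Lemma 3 and Fubini's theorem, the points that are not good form a thin set. The parameters over which this set has a non-thin slice are again thin. We take their closure as the exceptional set. For $d=0$ it is empty.

We also record a local factorization. Suppose that $\pi$ is a linear map into $\mathbb R^{\mu_2}$, and that $c(a,v)=\pi s_2(a,v)$ is a submersion in $v$ at some point. Nearby, complete $c$ to coordinates $(c,c')$ for $v$, depending analytically on $a$. The kernel of $\partial_vc$ has codimension $\mu_2$. It contains $\bigcap_u\ker\partial_vC_{\theta(a)}(u,v)$, whose codimension is at most $\mu_2$. The two spaces are equal, so $C$ does not depend on $c'$. Locally in $(a,v)$, and for all $u\in\Omega_1$, we obtain

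$$C_{\theta(a)}(u,v)=\Psi\big(a,u,c(a,v)\big)\tag{4}$$

with $\Psi$ analytic. The same holds with the slots exchanged.

*Step 2. A limit of counterexamples.* Suppose the proposition fails. For each $j$, choose a ground truth $(\theta^j,\varphi^j)$ within $1/j$ of $(\theta,\varphi)$, and a model $(\hat\theta^j,\hat\varphi^j)$, that violate (2) with constant $j$ at some point. The losses $\ell_j$ are uniformly bounded, so $\int_{H_1\times O_2}\ell_j\,d\nu\to0$.

Pass to a subsequence along which $\hat\theta^j\to\hat\theta$ and the images of $\nu_1|_{H_1}$, $\nu_1|_{O_1}$, $\nu_2|_{O_2}$ under the respective maps $(\varphi_k^j,\hat\varphi_k^j)$ converge weakly. Let $\Gamma,\Gamma_1,\Gamma_2$ be the compact supports of the limits. Their first projections are $T,S_1,S_2$, and $\Gamma_1\subset\Gamma$. The product measures also converge weakly, so

$$C_{\hat\theta}(\hat u,\hat v)=C_\theta(u,v)\qquad\text{for }(u,\hat u)\in\Gamma,\ (v,\hat v)\in\Gamma_2.\tag{5}$$

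By Lemma 1 and Baire's theorem, there is a good point $a^0\in\{\theta\}\times S_1^n\times S_2^n$. Choose partners of its entries in $\Gamma_1$ and $\Gamma_2$. Together with $\hat\theta$, they form a point $b^0$ with $G_n(b^0)=G_n(a^0)$. Let $W$ be the manifold from Lemma 3 near $w^0=(a^0,b^0)$. We write its points as $w=(a,b)$ and identify it with an open subset of Euclidean space through an analytic chart.

Let $\Sigma_k$ consist of those $u\in\Omega_k$ for which either

- $s_k(a^0,\cdot)$ has rank less than $\mu_k$ at $u$, or
- $s_k(b^0,\cdot)$ has rank less than $\mu_k$ at some $\hat u$ with $s_k(b^0,\hat u)=s_k(a^0,u)$.

By (F3) and part 1 of Lemma 3, $\Sigma_k$ is thin.

*Step 3. A common coordinate for columns.* Let $(v,\hat v)\in\Gamma_2$ with $v\notin\Sigma_2$. By (5), $s_2(a^0,v)=s_2(b^0,\hat v)$, and both maps have rank $\mu_2$ at these points. A generic linear map $\pi$ makes $c=\pi s_2$ a submersion at both. By (4), there are balls $U\ni v$, $V\ni\hat v$, and $D\ni c(a^0,v)$ such that

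$$C_{\theta(a)}(u,v')=\Psi\big(a,u,c(a,v')\big),\qquad C_{\theta(b)}(\hat u,\hat v')=\hat\Psi\big(b,\hat u,c(b,\hat v')\big).\tag{6}$$

Here $(a,b)$ is near $w^0$, $u,\hat u\in\Omega_1$, $v'\in U$, and $\hat v'\in V$. The maps $c(a,\cdot):U\to D$ and $c(b,\cdot):V\to D$ are submersions, and $\Psi,\hat\Psi$ are analytic with last argument in a neighborhood of $\overline D$.

Countably many sets $U\times V$ cover all such pairs $(v,\hat v)$. Since $S_2\setminus\Sigma_2$ is not meagre in $S_2$, we can fix one of them for which

$$S'=\{v\in S_2\setminus\Sigma_2:(v,\hat v)\in\Gamma_2\cap(U\times V)\text{ for some }\hat v\}$$

is not meagre in $S_2$.

The set $c(a^0,S')$ is determining in $D$. Indeed, a nonzero analytic function on $D$ pulls back to a nonzero analytic function on $U$, which cannot vanish on $S'$ by Lemma 1.

*Step 4. Matching rows persist when $w$ moves.* Choose a small compact cuboid $W_0$ around $w^0$, and a compact cuboid $Y\subset\Omega_1$ with $X_1$ in its interior. Define the compact subanalytic set

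$$\Xi=\{(w,u,\hat u)\in W_0\times Y\times Y:\hat\Psi(b,\hat u,\cdot)=\Psi(a,u,\cdot)\text{ on }D\},$$

and let $E$ be its projection to $(w,u)$. We claim that

$$\{w^0\}\times T\subset\overline{\operatorname{int}E}.\tag{7}$$

Take $u^0\in T\setminus\Sigma_1$ such that $(a^0,u^0,v)$ is regular for all $v$ outside a thin set. Since $a^0$ is good, only a thin set of $u^0$ is excluded. The remaining points are dense in $T$ by Lemma 1. It therefore suffices to prove $(w^0,u^0)\in\operatorname{int}E$.

Choose $v^0\in S'$ such that $(a^0,u^0,v^0)$ is regular. Choose partners $(u^0,\hat u^0)\in\Gamma$ and $(v^0,\hat v^0)\in\Gamma_2\cap(U\times V)$. By (5),

$$G_{n+1}(a^0,u^0,v^0)=G_{n+1}(b^0,\hat u^0,\hat v^0).$$

By Lemma 3 and (3), the nearby solutions of $G_{n+1}(a,u,v)=G_{n+1}(b,\hat u,\hat v)$ form a manifold of dimension $\dim W+2M-\mu_1-\mu_2$.

Project this manifold to $(w,u,v)\in W\times\Omega_1\times\Omega_2$. A tangent vector in the kernel moves only $\hat u$ and $\hat v$, and it lies in the kernels of the derivatives of $s_1(b^0,\cdot)$ and $s_2(b^0,\cdot)$. Since $u^0\notin\Sigma_1$ and $v^0\notin\Sigma_2$, these vectors form a space of dimension at most $M-\mu_1-\mu_2$. The projection has rank at least $\dim W+M$, so it is a submersion.

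Thus, for each $(w,u,v)$ near $(w^0,u^0,v^0)$, there is $(\hat u,\hat v)$ near $(\hat u^0,\hat v^0)$ with

$$s_1(b,\hat u)=s_1(a,u),\qquad s_2(b,\hat v)=s_2(a,v),\qquad C_{\theta(b)}(\hat u,\hat v)=C_{\theta(a)}(u,v).$$

Fix $(w,u)$ and vary $v$. All the resulting $\hat u$ have the same row $s_1(b,\hat u)$. By (4) for slot 1, they all give the same function $C_{\theta(b)}(\hat u,\cdot)$, so one of them works for every $v$. By (6), $\hat\Psi(b,\hat u,\cdot)$ and $\Psi(a,u,\cdot)$ then agree on the open set of values $c(a,v)$, and hence on $D$. So $(w,u)\in E$, which proves (7).

*Step 5. Extending the mixed composition.* For $\hat v\in V$, put

$$F(w,u,\hat v)=\Psi\big(a,u,c(b,\hat v)\big).$$

We show that $F$ extends analytically to all $\hat v\in\Omega_2$ when $(w,u)$ is near $\{w^0\}\times T$. Write $\lambda=(w,u)\in\mathbb R^p$, and fix $\lambda^0\in\{w^0\}\times T$.

By (F2), $\Xi$ is the image of a compact analytic manifold under an analytic map $\xi\mapsto(h(\xi),g(\xi))$, where $h$ gives $\lambda$ and $g$ gives $\hat u$. Let $\vartheta(\xi)$ be the corresponding parameter $\theta(b)$. By (6),

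$$F(h(\xi),\hat v)=C_{\vartheta(\xi)}(g(\xi),\hat v)\qquad(\hat v\in V).\tag{8}$$

The manifold has finitely many connected components. Those on which $h$ never has rank $p$ have compact null images. The images of the others therefore cover $\overline{\operatorname{int}E}$. By (7), $\lambda^0=h(\xi^0)$ for a point $\xi^0$ near which some $p\times p$ Jacobian minor of $h$ is not identically zero.

Take a chart at $\xi^0$ and extend all maps holomorphically. Equation (8) persists for complex $\xi$ near $\xi^0$ and $\hat v$ in a small ball $V_0\subset V$. Choose a direction $\zeta$ and a small $r>0$ such that the minor is nonzero at $\xi^0+\tau\zeta$ for all complex $\tau$ with $|\tau|=r$.

Apply the implicit function theorem along this compact circle, varying only the $p$ coordinates of the minor. For $\lambda$ near $\lambda^0$, it gives points $\xi(\tau,\lambda)$ near $\xi^0+\tau\zeta$, continuous in $\tau$ and holomorphic in $\lambda$, with

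$$h(\xi(\tau,\lambda))=h(\xi^0+\tau\zeta)+\lambda-\lambda^0.$$

The function $\tau\mapsto F(h(\xi^0+\tau\zeta)+\lambda-\lambda^0,\hat v)$ is holomorphic on the disc $|\tau|\le r$. Its mean value property and (8) give

$$F(\lambda,\hat v)=\frac1{2\pi i}\oint_{|\tau|=r}C_{\vartheta(\xi(\tau,\lambda))}\big(g(\xi(\tau,\lambda)),\hat v\big)\,\frac{d\tau}{\tau}\qquad(\hat v\in V_0).$$

The right side is analytic for $\lambda$ near $\lambda^0$ and all $\hat v\in\Omega_2$. By the identity theorem in $\hat v$, these local extensions are real-valued, agree with $F$ on $V$, and agree with each other.

Since $T$ is compact and connected, $F$ is now analytic on $W'\times T'\times\Omega_2$, where $W'$ is a neighborhood of $w^0$ and $T'\subset\Omega_1$ is a connected open neighborhood of $T$. Fix compact neighborhoods $W^+\subset W'$ of $w^0$ and $T^+\subset T'$ of $T$.

*Step 6. Reduction to finitely many samples.* In this step, $w\in W^+$, $u\in T^+$, $\hat u\in X_1$, and $v,\hat v\in X_2$.

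Apply Lemma 2 to $C_{\theta(b)}(\hat u,\cdot)-F(w,u,\cdot)$ on $\Omega_2$, with determining set $V$. By (6), its values at the sample points are values of $\hat\Psi(b,\hat u,\cdot)-\Psi(a,u,\cdot)$ on a fixed compact subset of $D$. Apply Lemma 2 to this second function, with determining set $c(a^0,S')$. We obtain finitely many pairs $(v_l^*,\hat v_l^*)\in\Gamma_2\cap(U\times V)$ such that

$$|C_{\theta(b)}(\hat u,\hat v)-F(w,u,\hat v)|\lesssim\sum_l|\hat\Psi(b,\hat u,c_l')-\Psi(a,u,c_l')|\tag{9}$$

whenever each $c_l'$ is near $c(a^0,v_l^*)=c(b^0,\hat v_l^*)$.

The rich set $S_1\subset T$ is determining in $T'$. A third application of Lemma 2 gives finitely many $u_m^*\in S_1$ such that

$$|F(w,u,\hat v)-C_{\theta(a)}(u,v)|\lesssim\sum_m|F(w,u_m',\hat v)-C_{\theta(a)}(u_m',v)|\tag{10}$$

whenever each $u_m'$ is near $u_m^*$. Choose partners $(u_m^*,\hat u_m^*)\in\Gamma_1$.

*Step 7. Returning to the models.* We have selected finitely many points of $\Gamma_1$ and $\Gamma_2$: the entries of $(a^0,b^0)$ and the samples from Step 6. Fix sufficiently small open neighborhoods of them. By weak convergence, their preimages under $(\varphi^j_k,\hat\varphi^j_k)$ in $O_k$ have measure bounded below by a positive constant for all large $j$.

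Fix such a $j$ and write $e=\sqrt{\ell_j}$. Choose one latent point from each preimage. Denote these points by $x_m\in O_1$ and $y_l\in O_2$, where the indices now also cover the grid entries, and put

$$\eta=\sum_{m,l}e(x_m,y_l).$$

The true values at the grid latents, together with $\theta^j$, form a point $a$ near $a^0$. The model values, together with $\hat\theta^j$, form a point $b'$ near $b^0$. Since $|G_n(a)-G_n(b')|\le\eta$, Lemma 3 gives $w=(a,b)\in W^+$ with $|b-b'|\lesssim\eta$. In particular, replacing $\hat\theta^j$ by $\theta(b)$ changes any output by $O(\eta)$.

In (9), take $c_l'=c(b,\hat\varphi_2^j(y_l))$. The column errors at $y_l$ are counted in $\eta$, so

$$|c_l'-c(a,\varphi_2^j(y_l))|\lesssim\eta.$$

For large $j$ we have $\varphi_1^j(H_1)\subset T^+$. Equations (6) and (9) then give, for all $x\in H_1$ and $\hat v\in X_2$,

$$\big|C_{\hat\theta^j}(\hat\varphi_1^j(x),\hat v)-F(w,\varphi_1^j(x),\hat v)\big|\lesssim\sum_le(x,y_l)+\eta.\tag{11}$$

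At $x=x_m$, the right side is $O(\eta)$. For any $y\in Z_2$, put $v=\varphi_2^j(y)$ and $\hat v=\hat\varphi_2^j(y)$. The triangle inequality gives

$$\big|F(w,\varphi_1^j(x_m),\hat v)-C_{\theta^j}(\varphi_1^j(x_m),v)\big|\lesssim e(x_m,y)+\eta.$$

Insert this into (10), with $u=\varphi_1^j(x)$ and $u_m'=\varphi_1^j(x_m)$. Adding (11) and squaring yields

$$\ell_j(x,y)\lesssim\sum_l\ell_j(x,y_l)+\sum_m\ell_j(x_m,y)+\sum_{m,l}\ell_j(x_m,y_l).$$

This holds for every choice of the $x_m$ and $y_l$ in their preimages. Average over independent choices. Since the preimages have measure bounded below, we obtain (2) with a constant independent of $j$. This contradicts Step 2. ∎

### A.3 Any number of slots

*Proof of Theorem 1.* For each $k$, view $C$ as a two-slot composition of slot $k$ and all remaining slots. Let $\Theta_{\rm exc}$ be the union of the $K$ exceptional sets from Proposition 1, intersected with $\Theta$.

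Discard a null subset of each $Z_k$ so that, on every $B^t_k$, the map $\varphi_k$ takes values in its range on $B^t$. This does not change $R_Q$ and cannot increase $R_P$.

Let $H^t$ be the box with sides $H^t_k=\bigcup_{s\le t}B^s_k$. Fix $t<J$, and write $H=H^{t+1}$ and $O=O^t$. The range of $\varphi_k$ on $H$ is rich by Lemma 1. It is connected, because the ranges on consecutive boxes both contain the range on their overlap. The range of $\varphi_{-k}$ on $O_{-k}$ is a product of rich sets. Thus Proposition 1 applies to each $k$. Put

$$\ell_k(z_k)=\int_{O_{-k}}\ell(z_k,\cdot)\,d\nu_{-k},\qquad I_k=\int_{H_k}\ell_k\,d\nu_k.$$

For $z\in H$, let $L_k(z)$ be the integral of $\ell$ over its first $k$ arguments in $O_1\times\dots\times O_k$, with the remaining arguments fixed at those of $z$. Apply (2) to slot $k$ and integrate over the first $k-1$ arguments. This gives

$$L_{k-1}(z)\lesssim\ell_k(z_k)+L_k(z)+I_k.$$

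Since $L_0=\ell$ and $L_K\le I_K$, it follows that

$$\ell(z)\lesssim\sum_k\big(\ell_k(z_k)+I_k\big)\qquad(z\in H).\tag{12}$$

We have $H_k\times O_{-k}\subset H^t\cup B^{t+1}$, and therefore

$$I_k\le\int_{H^t}\ell\,d\nu+\frac{R_P}{p_0}.$$

Integrating (12) against $\nu$ gives $\int_{H^{t+1}}\ell\,d\nu\lesssim\int_{H^t}\ell\,d\nu+R_P$. Starting from $H^1=B^1$, induction shows that $I_k\lesssim R_P$ at every stage.

At the last stage, $H=Z$. Integrating (12) against $Q$ gives

$$R_Q\lesssim(\gamma+1)\sum_kI_k\lesssim\gamma R_P.$$

We used Proposition 1 only finitely many times, so the constant is uniform on a neighborhood of $(\theta,\varphi)$. ∎

## B Details about the component functions

*Proof of Corollary 1.* Let $S$ be the connected, relatively open set in the statement. Each point of $S$ has a relative neighborhood in $S$ that is a product of convex bodies. The density of $P$ is bounded below by a positive constant on each such box.

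By compactness, the sides of finitely many of these boxes cover every $Z_k$. Since $S$ is connected, they can be joined into a finite sequence of such boxes in which consecutive interiors intersect. Choose each $O^t$ to be a product of closed balls in the corresponding intersection. This proves (A2).

Continuous components have connected ranges on these boxes. Theorem 1 supplies a neighborhood of each ground truth satisfying (A1) and (A3), and (A1) holds on a dense set. It remains to approximate each component by a smooth map under which every convex body in $Z_k$ has a rich image.

Write $m=M_k$, and define the smooth curve

$$q(t)=\big(e^{-1/t^2},e^{-1/t^4},\dots,e^{-1/t^{2m}}\big),\qquad q(0)=0.$$

All its derivatives vanish at zero. We claim that every nonzero analytic germ $H$ at $0\in\mathbb R^{1+m}$ satisfies

$$H(t,q(t))\neq0\quad\text{for all small }t>0.\tag{13}$$

More precisely, $|H(t,q(t))|$ is bounded below by a positive multiple of a monomial in $t,q_1(t),\dots,q_m(t)$. This is clear for $m=0$. For the induction step, write

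$$H=y_m^s\big(H_1(t,y_1,\dots,y_{m-1})+O(y_m)\big),\qquad H_1\ne0.$$

The claim follows because $q_m$ is negligible compared with every monomial in $t,q_1,\dots,q_{m-1}$.

Smooth maps into the interior of $X_k$ are dense, so start with such a map. Fix a finite $r$ and a small $\varepsilon>0$. Enumerate a countable base of balls $U_i$ in the interior of $Z_k$. We modify the map in stages, protecting one countable compact set $K_i$ at each stage.

At stage $i$, choose $z^i\in U_i$ outside $K_1\cup\dots\cup K_{i-1}$. Let $p_i$ be the Taylor polynomial of order $r+i$ of the current map at $z^i$. Near $z^i$, replace the map by $p_i(z)+q(t)$, where $t$ is the first coordinate of $z-z^i$. Use a smooth cutoff supported in $U_i$ and away from the earlier protected sets.

The difference between the two maps vanishes to order $r+i$ at $z^i$. At a sufficiently small cutoff scale, the change therefore has $\mathcal C^{r+i}$ norm at most $\varepsilon2^{-i}$. Let $e_1$ be the first coordinate vector, and protect

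$$K_i=\{z^i\}\cup\{z^i+e_1/s:s\in\mathbb N,\ s\ge s_i\},$$

where $s_i$ is so large that the cutoff equals one on $K_i$.

The limit $\varphi_k$ is smooth and lies within $\varepsilon$ of the initial map in $\mathcal C^r$. It takes values in $X_k$ if $\varepsilon$ is small, and it equals $p_i+q$ on each $K_i$.

Finally, let $B_k\subset Z_k$ be a convex body. Suppose that $h$ is analytic on a ball $U$ meeting $\varphi_k(B_k)$ and vanishes on their intersection. Some $U_i$ lies in $B_k\cap\varphi_k^{-1}(U)$. The analytic germ

$$H(t,y)=h\big(p_i(z^i+te_1)+y\big)$$

vanishes at $(1/s,q(1/s))$ for all large $s$. By (13), $H=0$, and hence $h=0$. Thus $\varphi_k(B_k)$ is rich. Since $r$ was arbitrary, density also holds in $\mathcal C^\infty$.

The last assertion of the corollary follows from (1) with $Q=\nu$ and from continuity. ∎
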